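\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf How Long Can Non-greedy Tree Search Take?\\
Tight Worst-Case Bounds for Alternating Optimization of Dosage Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree alternating optimization (TAO) has been proposed for finding globally optimal dosage trees in dynamic treatment regimes. It improves one node at a time, in repeated sweeps over the tree. We determine how many sweeps it can need. For trees of fixed height $h$, $n$ patients and $p\le 2^{n/2^{h+2}}$ covariates, the worst case over smooth effect curves and initial trees is $\Theta\{(np)^{2^h-1}\}$ sweeps without annealing. An exhaustive recursion needs only $O\{(np)^h\}$ dose optimizations. In our example TAO does reach the global optimum, but its regret stays at least $1/10$ for that many sweeps. With one covariate this holds under every annealing schedule. If the bottom $d$ levels are optimized exactly, the worst case becomes $\Theta\{(np)^{2^{h-d}-1}\}$, and no monotone search that changes fewer than $2^d$ splits per step has a smaller exponent. Finally, for $h\ge4$ we obtain a lower bound of order $n^{2^{h-3}-1}$ with squared error loss, two covariates and the greedy tree as the starting point.
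\end{abstract}

\section{Introduction}

A dynamic treatment regime (DTR) assigns treatment at each stage of care according to the patient's history. When the treatment is a dose, a shallow decision tree is an attractive form for each rule, since a clinician can read it directly. The GoDoTree method of \citet{WW} builds such a tree in two steps. It estimates an effect curve for every patient, and it then searches for the tree that maximizes the sum of these curves.

The search uses tree alternating optimization (TAO; \citealp{TAO}), with an annealed choice of the splitting variable. Unlike CART \citep{CART}, TAO can revise any split, and it performs well in experiments \citep{Zh}. Its usual guarantee, without annealing, is that the objective never decreases. This leaves open whether a moderate number of sweeps suffices, even on data where the search does lead to the global optimum. The question matters because the optimum can also be found by an exhaustive recursion \citep{ZAW}, so the reason to prefer TAO is speed.

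Earlier lower bounds fall into two groups. The first concerns trees. Greedy induction can need very large trees or samples \citep{BLT,TKB}, and a standard sampler for Bayesian tree ensembles can be slow to find good trees \citep{TRSY}. Closest to our subject, \citet{HSS} show that it is NP-hard to find the best way to change $k$ splits of a classification tree, and they map the parameterized complexity of that problem. Their results concern the cost of one step of local search. We know of no superpolynomial lower bound on the number of steps of TAO.

The second group concerns the number of steps of local search in other problems. All improving sequences can be exponentially long \citep{SY}. For valued constraint problems, exponentially long improving sequences exist when the constraints form a path \citep{KCJ,KM}, and all of them can be long at pathwidth three \citep{KV}, although dynamic programming solves these instances quickly. The $k$-means method can take exponential time in the plane \citep{Vattani}. These results suggest that TAO may be slow. They do not give its dependence on the sample size and the number of covariates for a tree of a given height, nor the gain from updating several nodes together.

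We determine both. For fixed height $h$ and $\log_2p\le n/2^{h+2}$, unannealed TAO can need a number of sweeps proportional to $(np)^{2^h-1}$, the number of ways to choose all the splits. At height three this is $(np)^7$, against $(np)^3$ dose optimizations for exhaustive search. Allowing a monotone search to change $k$ splits and all doses in one step leaves a lower bound of order $(np)^{2^h/(k+1)-1}$, which is attained when $k+1$ is a power of two. These examples use multimodal effect curves and a chosen initial tree. A separate example shows that the exponent still grows like $2^h$ for quadratic curves and the greedy initial tree. All our results are worst-case statements about the search step, with the effect curves taken as given.

Section 2 describes the search and gives the upper bounds. Sections 3 and 4 give the lower bounds for single-node updates and for larger neighborhoods. Section 5 treats quadratic effect curves, and Section 6 discusses consequences and limitations. All proofs are in the Appendix.

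\section{Tree Search With Continuous Dosage}

We consider one stage of a DTR. Patient $i=1,\dots,n$ has covariates $X_i\in\mathbb R^p$ and a continuous effect curve $\theta_i:[0,1]\to\mathbb R$. As in Section 3 of \citet{WW}, the search treats these curves as known.

A tree of height $h\ge1$ is a complete binary tree with $m=2^h$ leaves. Each internal node holds a split $(\nu,\tau)$, which sends a patient left if covariate $\nu$ is at most $\tau$. Each leaf holds a dose. Empty leaves are allowed. The objective and the regret of a tree $g$ are
\[
L(g)=\sum_{i=1}^n\theta_i\{g(X_i)\},\qquad
R(g)=\frac1n\Big\{\max_{g'}L(g')-L(g)\Big\},
\]
where the maximum is over trees of height $h$. A \emph{dose optimization} is the maximization of $\sum_{i\in S}\theta_i(a)$ over $a$ for one set $S$ of patients.

\begin{algorithm}[h]
\caption{One sweep of TAO$_d$, for $0\le d<h$}
\begin{algorithmic}[1]
\For{each node in the top $h-d$ levels, from the root downward}
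\State Choose the split that maximizes $L$, with the rest of the tree fixed.
\EndFor
\For{each of the $2^{h-d}$ bottom subtrees of height $d$}
\State Choose an optimal subtree for the patients who reach it.
\EndFor
\For{each node in the top $h-d$ levels, from the bottom upward}
\State Choose the split that maximizes $L$, with the rest of the tree fixed.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Alternating optimization}
TAO is the case $d=0$ of Algorithm 1, in which lines 3--4 refit the leaf doses. We call these two lines the \emph{bottom step}. An update keeps the current choice if it is already optimal. Other ties may be broken in any way. A \emph{fixed point} is a tree that no update changes.

\paragraph{Annealing}
At an internal node, GoDoTree finds the best split $\eta_\nu$ on each covariate $\nu$, with objective value $W(\eta_\nu)$. In sweep $s$ it selects $\eta_\nu$ with probability proportional to $\exp\{\alpha_sW(\eta_\nu)\}$. We call this \emph{annealed TAO}. For $p=1$ it coincides with TAO under every schedule $(\alpha_s)$. GoDoTree prunes only after the search has ended, so pruning plays no part below.

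The following bounds are the benchmarks for our results. The first uses the counting argument familiar from $k$-means \citep{IKI}, and the second is the usual exhaustive recursion \citep{ZAW}.

\begin{theorem}[Upper Bounds]\label{thm:upper}
From any initial tree, TAO$_d$ reaches a fixed point within $\{p(n+1)\}^{2^{h-d}-1}$ sweeps. A globally optimal tree can be found with at most $\{2p(n+1)\}^h$ dose optimizations.
\end{theorem}

\section{Lower Bound For Single-Node Updates}

Our first result shows that the counting bound for TAO has the right order. It applies to every order of updates, and even to searches that accept worse trees, provided that the objective never falls below its initial value.

\begin{theorem}[Single-Node Updates]\label{thm:single}
Let $m=2^h$ and $n\ge4m\max(3,\log_2p)$. There are covariates, infinitely differentiable effect curves with values in $[-1,1]$, and a tree $g_0$ with the following properties.

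(a) Let $g_0,g_1,\dots$ be trees such that consecutive ones differ in one split or one dose, and $L(g_s)\ge L(g_0)$ for all $s$. Before the regret falls below $1/10$, the split of the rightmost internal node must change at least
\[
\Big(\frac{np}{16m}\Big)^{m-1}
\]
times.

(b) TAO started at $g_0$ ends at a global optimum.
\end{theorem}

A sweep visits each internal node twice, so TAO needs at least $\frac12(np/16m)^{m-1}$ sweeps. Any stopping rule that ends the search sooner returns a tree with regret at least $1/10$.

The case $p=1$ applies to annealed TAO with any schedule. By duplicating the covariate, the lower bound $\frac12(n/16m)^{m-1}$ holds for every $p$ and every schedule. Taking $n=32m$ gives $2^{n/32-2}$ sweeps on a problem with one covariate. Such a problem can be solved by dynamic programming with $O(n^2)$ dose optimizations, one for each interval of patients.

The example behaves like a train of gears. Each split moves around a cycle of $N\asymp np/m$ positions. The effect curves in the leaf between two neighboring splits force the right split to advance $\kappa$ positions for each advance of the left one. A large group of patients can receive a better dose only after the first split has advanced $\kappa$ times. By then the last split has advanced at least $\kappa^{m-1}$ times. We take $\kappa=N-1$, for which the motion is that of a modular Gray code \citep[Section 7.2.1.1]{Knuth}. The motion is driven by geometrically decreasing weights along a path, an idea we take from \citet{KCJ} and \citet{KM}.

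\section{Lower Bound For Larger Neighborhoods}

A natural remedy is to refit the doses whenever a split changes, or to change several splits together. A \emph{$k$-move} changes at most $k$ splits, anywhere in the tree, and any number of doses. This is the cut exchange neighborhood of \citet{HSS}.

\begin{theorem}[Larger Neighborhoods]\label{thm:block}
Let $m=2^h$, $1\le k\le m-2$, $n\ge4m\max(3,\log_2p)$ and $np\ge2^{k+6}m$. There are covariates, infinitely differentiable effect curves with values in $[-1,1]$, and a tree $g_0$ with $R(g_0)>0$ and the following properties.

(a) A sequence of $k$-moves from $g_0$ along which $L\ge L(g_0)$ needs at least
\[
2^{-m}\Big(\frac{np}{32m}\Big)^{m/(k+1)-1}
\]
moves to halve the regret.

(b) If $L(g)\ge L(g_0)$ and no change of one split or one dose improves $g$, then $g$ is a global optimum.
\end{theorem}

The example is the same train of gears with a smaller ratio, $\kappa\asymp N^{1/(k+1)}$. At this ratio no gear can slip by a full turn when only $k$ splits change. The conclusion here is relative: unlike in Theorem \ref{thm:single}, the initial regret is small.

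\begin{corollary}[Worst-Case Number of Sweeps]\label{cor}
Fix $0\le d<h$. The largest number of sweeps that TAO$_d$ takes to reach a fixed point, over all data and initial trees, is
\[
\Theta\big\{(np)^{2^{h-d}-1}\big\}
\]
as $n\to\infty$, uniformly over $1\le p\le2^{n/2^{h+2}}$.
\end{corollary}

For $d\ge1$, every update of TAO$_d$ is a $(2^d-1)$-move. Hence exact optimization of the bottom subtrees has the best worst-case exponent among all monotone searches that use such moves and run to a single-node local optimum.

\section{Quadratic Effect Curves With Greedy Initialization}

One might expect the slow behavior to disappear for concave effect curves and a sensible initial tree. We now take $\theta_i(a)=-(a-y_i)^2$, where $y_i$ is the optimal dose of patient $i$. Three of the four simulation scenarios of \citet{WW} are quadratic in the dose. With these curves the search is ordinary least squares fitting of a regression tree. The \emph{greedy tree} is grown from the root to height $h$. Each split is optimal when its two children are treated as leaves, and the final doses are the leaf means.

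\begin{theorem}[Quadratic Curves]\label{thm:quad}
Fix $h\ge4$. There is $c>0$ such that, for all large $n$, there are data with $p=2$, $y_i\in[0,1]$ and $\theta_i(a)=-(a-y_i)^2$ on which TAO, started at the greedy tree, behaves as follows.

(a) The regret is at least $c$ throughout the first $c\,n^{2^{h-3}-1}$ sweeps.

(b) Later sweeps reduce the regret by at least $c$.

\noindent For any fixed $\alpha>0$ and any schedule with all $\alpha_s\ge\alpha$, annealed TAO satisfies (a) and (b) with probability tending to one.
\end{theorem}

With Theorem \ref{thm:upper}, this shows that the worst case for least squares with two covariates is $n^{\Theta(2^h)}$ sweeps. Every leaf holds a fixed positive fraction of the patients throughout the run, so small leaves are not the cause.

In the example, moving one patient across a split shifts two leaf means just enough to move the next patient. This is the chain reaction that \citet{HPS} used for $k$-means on the line. As a split advances, it repeatedly reverses the direction of the next split and waits for it to travel back across its range. The idea of units of decreasing scale that restart one another is due to \citet{Vattani}. Here each unit restarts the next one on the order of $\sqrt n$ times while using only three leaves.

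\section{Discussion}

These results limit the guarantees that the search step of GoDoTree can have. For general effect curves and initial trees, no bound on the number of sweeps of TAO improves on counting the trees by more than a factor depending on $h$. This remains so if TAO is known to reach the global optimum. Annealing over the splitting variable cannot give a general remedy, since the difficulty occurs with one covariate. When a guarantee is required for a shallow tree, exhaustive recursion has the smaller worst-case exponent at every height $h\ge2$.

Our examples are deterministic and finely tuned. The curves in Sections 3 and 4 have many modes, and their derivatives grow with $n$. The optimal doses in Section 5 are specified to a precision that is polynomial in $1/n$. We make no claim about the running time on typical estimated curves, and the examples are consistent with the good behavior of TAO in simulations. They show that an explanation of that behavior needs assumptions beyond concavity, large leaves and a greedy start. The exact exponent for quadratic curves is not determined here. For $p=2$ and $h\ge4$ it lies between $2^{h-3}-1$ and $2^h-1$.

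\appendix

\section{Proof of Theorem \ref{thm:upper}}

A split can divide the $n$ patients in at most $p(n+1)$ ways. So the top $h-d$ levels can allocate the patients to the bottom subtrees in at most $P=\{p(n+1)\}^{2^{h-d}-1}$ ways. The objective just after a bottom step depends only on this allocation. It never decreases, so it is equal after the bottom steps of sweeps $s$ and $s+1$ for some $s\le P$. Every change to the tree increases the objective strictly. Hence no update between these two moments changed the tree, and the tree is a fixed point.

For the second statement, try each division at the root and solve the two problems of height $h-1$ recursively. Height zero takes one dose optimization. \qed

\section{Proofs for Sections 3 and 4}

The \emph{loss} of patient $i$ is $\ell_i=-\theta_i$. Put
\[
b=\lfloor\log_2p\rfloor,\qquad r=\lfloor n/4m\rfloor\ge3,\qquad N=2^br .
\]
Since $r\ge3n/16m$ and $2^b>p/2$,
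\begin{equation}\label{eq:N}
N-1\ge\tfrac23N\ge np/16m .
\end{equation}
The construction has two parameters: an integer $\kappa$ with $2\le\kappa\le N-1$, and $B\in\{0,\lfloor n/4\rfloor\}$.

\subsection{The Construction}

\paragraph{Patients}
Label $2^b$ of the covariates by the strings $\nu\in\{0,1\}^b$. Any other covariates are copies of these and carry the same labels. There are three kinds of patients.
\begin{itemize}
\item \emph{Anchor group $j$}, for $1\le j\le m$, has all covariates equal to $j$. For $j\ne2$ it is a single patient.
\item \emph{Zone $j$}, for $1\le j<m$, has $r-1+b$ patients. For each $\rho=1,\dots,r-1$, one has all covariates equal to $j+\rho/r$. For each $\beta=1,\dots,b$, one has covariate $\nu$ equal to $j+\nu_\beta$ for every $\nu$.
\item The \emph{reserve} has $B$ patients, with all covariates equal to $2-1/(2r)$.
\end{itemize}
Anchor group 2 takes all remaining patients. Their number is $n-B-(m-1)(r+b)\ge n/4$.

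\paragraph{States}
Number the leaves and the internal nodes from left to right, so that node $j$ is the last common ancestor of leaves $j$ and $j+1$. A tree is \emph{regular} if the threshold of node $j$ lies in $[j,j+1)$ for every $j$. In a regular tree, anchor group $j$ is in leaf $j$, and node $j$ divides zone $j$ between leaves $j$ and $j+1$. If its split is $(\nu,\tau)$, this division is determined by the \emph{state}
\[
t_j=(\nu,\rho)\in\{0,1\}^b\times\{0,\dots,r-1\},\qquad\rho=\lfloor r(\tau-j)\rfloor .
\]
Indeed, the patient at $j+\rho'/r$ goes left exactly when $\rho'\le\rho$, and patient $\beta$ goes left exactly when $\nu_\beta=0$.

List the $N$ states cyclically so that consecutive states differ in exactly one of their $b+1$ coordinates. For $b=0$ any order works. For $b\ge1$, let $\nu$ follow a cyclic binary Gray code, and for successive $\nu$ let $\rho$ run alternately upward and downward. The list closes because $2^b$ is even. We identify the states with $\mathbb Z_N$ along this cycle, choosing the origin so that state $N-1$ has $\rho=r-1$.

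\paragraph{Boundaries}
Put $t_0=0$. The \emph{boundary} of leaf $j$ is $\omega_j=(t_{j-1},t_j)$ for $j<m$, and $\omega_m=t_{m-1}$. Its coordinates are the coordinates of these states, omitting the constant $t_0$. Define
\[
\sigma(u,v)=(v-\kappa u)\bmod N\in\{0,\dots,N-1\},\qquad\sigma_j=\sigma(\omega_j)\quad(j<m).
\]
For $j<m$, a boundary $\xi=(u,v)$ is \emph{admissible} if $\sigma(\xi)\le\kappa$. Its successor and energy are
\[
\xi^+=\begin{cases}(u,v+1),&\sigma(\xi)<\kappa,\\(u+1,v),&\sigma(\xi)=\kappa,\ j>1,\end{cases}
\qquad E_j(\xi)=-f_j\sigma(\xi),\qquad f_j=3(\kappa+1)^{m-1-j}.
\]
The boundary $(0,\kappa)$ of leaf 1 has no successor. In the first case $\sigma$ increases by one, and in the second it returns to zero, so successors are admissible. For $j=m$, every $\xi\in\mathbb Z_N$ is admissible, $\xi^+=\xi+1$, and $E_m=f_m=0$. In all cases $\xi$ and $\xi^+$ differ in exactly one coordinate. Also
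\begin{equation}\label{eq:f}
f_j-\kappa f_{j+1}\ge3\qquad(1\le j<m).
\end{equation}

Let $Q=3(\kappa+1)^{m-1}$, so that all energies exceed $-Q$. For each leaf $j$ and admissible $\xi$, define a function of the boundary by
\[
\Gamma_{j,\xi}(\omega)=E_j(\xi)+\sum_q\pi_q(\omega^{(q)}),
\]
where $q$ runs over the coordinates. Here $\pi_q(\xi^{(q)})=0$. In the coordinate where $\xi^+$ differs from $\xi$, the function $\pi_q$ equals $E_j(\xi^+)-E_j(\xi)+1$ at the value taken by $\xi^+$. All other values of the $\pi_q$ are $mQ$. Then
\begin{equation}\label{eq:G}
\Gamma_{j,\xi}(\xi)=E_j(\xi),\qquad
\Gamma_{j,\xi}(\xi^+)=E_j(\xi^+)+1,\qquad
\Gamma_{j,\xi}(\omega)>(m-1)Q\ \text{ otherwise.}
\end{equation}

\paragraph{Effect curves}
Divide $[0,1]$ into equal intervals, one for each pair $(j,\xi)$ with $\xi$ admissible. Call the midpoint $a_{j,\xi}$ of such an interval a \emph{knot of type $j$}, and write $a^*=a_{1,(0,\kappa)}$.

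At $a_{j,\xi}$, assign losses to anchor group $j$ and to the adjacent zones $j-1$ and $j$ so that, in every regular tree, those of them who are in leaf $j$ have total loss $\delta\,\Gamma_{j,\xi}(\omega_j)$. This is possible because $\Gamma_{j,\xi}$ is a constant plus a sum of functions of single coordinates. A unit increase of a coordinate moves exactly one zone patient into or out of leaf $j$. Give that patient the corresponding increment of $\delta\pi_q$, with the sign reversed if the patient leaves. Divide the remaining constant equally among anchor group $j$. Choose one $\delta>0$ so small that all these losses are at most $1/(4n)$ in absolute value.

Reserve patients have loss $0$ at $a^*$ and loss $1/2$ at every knot of type 2. Every loss at a knot that has not yet been specified is $1$.

For a general dose $a$, let $\bar a$ be the knot of its interval and put
\[
\ell_i(a)=1-\phi(a)\{1-\ell_i(\bar a)\}.
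\]
Here $\phi:[0,1]\to[0,1]$ is infinitely differentiable, vanishes near the ends of every interval, and equals one exactly at the knots. The curves are infinitely differentiable and lie in $[-1,1]$. \emph{Rounding} $a$ to $\bar a$ increases nobody's loss. If $a\ne\bar a$, it strictly lowers the loss of each patient with $\ell_i(\bar a)<1$.

\subsection{Aligned Trees}

Let $\Gamma(g)$ be the total loss of the patients outside the reserve. A tree is \emph{aligned} if it is regular and each leaf $j$ has a dose $a_{j,\xi_j}$ with $\omega_j\in\{\xi_j,\xi_j^+\}$. In an aligned tree $0\le\sigma_j\le\kappa$, and \eqref{eq:G} gives
\begin{equation}\label{eq:aligned}
\Gamma(g)/\delta=-\sum_{j<m}f_j\sigma_j+\#\{j:\omega_j\ne\xi_j\}.
\end{equation}
The initial tree $g_0$ has $t_j=0$ and $\xi_j=\omega_j$ for all $j$, with the reserve in leaf 2. So $\Gamma(g_0)=0$, and the total loss is $B/2$. An aligned tree is \emph{final} if all $\sigma_j=\kappa$ and all $\xi_j=\omega_j$. The recursion $t_j=\kappa t_{j-1}+\kappa$ shows that final trees exist.

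\begin{lemma}\label{lem:align}
A tree whose doses are knots and which has $\Gamma\le0$ is aligned. Final trees minimize $\Gamma$ over all trees.
\end{lemma}

\begin{proof}
Negative losses sum to at least $-1/4$, so no anchor has loss $1$. Hence anchor group $j$ receives a knot of type $j$, and the $m$ groups occupy different leaves. All covariates order the groups in the same way, so group $j$ is in leaf $j$. Node $j$ then separates groups $j$ and $j+1$, so the tree is regular. Now $\Gamma/\delta=\sum_j\Gamma_{j,\xi_j}(\omega_j)$. Every term exceeds $-Q$, so by \eqref{eq:G} the sum would be positive if some $\omega_j\notin\{\xi_j,\xi_j^+\}$. The second statement follows by rounding and \eqref{eq:aligned}.
\end{proof}

\begin{lemma}\label{lem:live}
In an aligned tree that is not final, some change of one split or one dose lowers $\Gamma$. If the reserve is in leaf 2 or receives $a^*$, the change can be chosen to leave its loss unaltered.
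\end{lemma}

\begin{proof}
If $\omega_j=\xi_j^+$ for some $j$, give leaf $j$ the dose $a_{j,\omega_j}$. This lowers $\Gamma$ by $\delta$. Otherwise $\omega_j=\xi_j$ for all $j$. Take the largest $j<m$ with $\sigma_j<\kappa$. Both $\xi_j^+$ and $\xi_{j+1}^+$ are obtained by adding one to $t_j$. Making this change alters $\Gamma/\delta$ by $(-f_j+1)+(\kappa f_{j+1}+1)$, which is negative by \eqref{eq:f}.

If the reserve is in leaf 2, its loss is the same at all knots of type 2. Every state of node 1 has a threshold, namely $1+\rho/r$, that keeps the reserve there. If the reserve receives $a^*$, then $\omega_1=\xi_1=(0,\kappa)$, and the change above involves neither leaf 1 nor node 1.
\end{proof}

To measure the progress of an aligned tree, define the integers
\[
z_0=0,\qquad z_j=\kappa z_{j-1}+\sigma_j\quad(1\le j<m).
\]
They vanish at $g_0$ and satisfy
\begin{equation}\label{eq:z}
z_j\equiv t_j\pmod N,\qquad z_{m-1}\ge\kappa^{m-2}\sigma_1 .
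\end{equation}

\begin{lemma}\label{lem:wind}
Consider two aligned trees.

(i) If they differ in one split or one dose, their values of $z_{m-1}$ differ by at most one, and are equal unless the difference is at node $m-1$.

(ii) If they differ in at most $k$ splits and $2\kappa^{k+1}\le N$, their values of $z_{m-1}$ differ by less than $2\kappa^k$.
\end{lemma}

\begin{proof}
(i) The $z_j$ depend only on the states, so suppose that $t_j$ changes and all doses stay fixed. The two values of $\omega_j$ are $\xi_j$ and $\xi_j^+$, and they differ in the second entry. Hence $t_j$ and $\sigma_j$ change by the same $\varepsilon\in\{-1,1\}$, and so does $z_j$. This settles $j=m-1$. If $j<m-1$, the two values of $\omega_{j+1}$ are $\xi_{j+1}$ and $\xi_{j+1}^+$, and they differ in the first entry. As $N\ge3$, the change is from $\xi_{j+1}$ to $\xi_{j+1}^+$ exactly when $\varepsilon=1$. So $\sigma_{j+1}$ changes by $-\varepsilon\kappa$, and $z_{j+1},\dots,z_{m-1}$ do not change.

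(ii) Let $D_j$ be the absolute difference of the two values of $z_j$. Then $D_0=0$ and $D_j\le\kappa(D_{j-1}+1)$. Put $G_0=0$ and $G_e=\kappa+\dots+\kappa^e<2\kappa^e$. Let $e(j)\le k$ be the length of the run of consecutive changed states that ends at $j$, with $e(j)=0$ if $t_j$ is unchanged. We show by induction that $D_j\le G_{e(j)}$. The hypothesis for $j-1$ gives $D_j\le G_{e(j-1)+1}$, which is the claim if $t_j$ changes. If $t_j$ is unchanged, $D_j$ is a multiple of $N$ by \eqref{eq:z}, and $D_j\le G_{k+1}<N$. So $D_j=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}

Take $\kappa=N-1$ and $B=\lfloor n/4\rfloor\ge n/5$. A tree with knot doses is \emph{solved} if the reserve receives $a^*$. We use the following observation.
\begin{quote}
$(*)$ In an aligned tree whose leaf 1 has dose $a^*$, we have $t_1=N-1$, and this state has $\rho=r-1$. Moving the threshold of node 1 to $2-1/(2r)$ therefore solves the tree without changing $\Gamma$.
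\end{quote}
Applied to a final tree, $(*)$ shows that the optimal total loss is $\min\Gamma$. In an unsolved tree the reserve has loss at least $B/2$, so the regret is at least $B/(2n)\ge1/10$.

(a) Rounding all doses preserves the hypotheses, changes no split and does not increase the regret. So assume that all doses are knots. Consider the trees before the first solved one. Each has total loss at most $B/2$, hence $\Gamma\le0$, and is aligned by Lemma \ref{lem:align}. Its reserve is in leaf 2, since otherwise the total loss would be at least $B-1/4>B/2$.

The change that first solves the tree cannot be a change of dose. Such a change would give $a^*$ to anchor group 2, again making the total loss at least $B-1/4$. So it is a change of split, and $a^*$ was already a dose of the preceding aligned tree. It must have been the dose of leaf 1. That tree has $\sigma_1=\kappa$, and so $z_{m-1}\ge\kappa^{m-1}$ by \eqref{eq:z}. By Lemma \ref{lem:wind}(i), node $m-1$ has changed at least $\kappa^{m-1}$ times. Now use \eqref{eq:N}.

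(b) In an aligned tree, the average loss in each leaf is less than one. By the formula for $\ell_i(a)$, every optimal dose for that leaf is then a knot. By induction and the argument for (a), the trees on the run have knot doses, are aligned and have the reserve in leaf 2, until one is solved. None of these unsolved trees is a fixed point, by Lemma \ref{lem:live} and $(*)$. So by Theorem \ref{thm:upper} the run reaches a solved tree.

As in (a), this happens through a change of split that sends the reserve to leaf 1. The change must be at node 1, which is the parent of leaf 1 and previously sent the reserve right. The update chooses a best split, and the split in $(*)$ is available. So the total loss is at most zero from then on. By induction, all later trees have knot doses, have $\Gamma\le0$, and have reserve loss at most $1/4$. They are therefore aligned and solved. By Lemma \ref{lem:live} the fixed point is final. Its total loss is $\min\Gamma$. \qed

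\subsection{Proofs of Theorem \ref{thm:block} and Corollary \ref{cor}}

Take $B=0$, so that $L=-\Gamma$, and take $\kappa=\lfloor(N/2)^{1/(k+1)}\rfloor$. By \eqref{eq:N} and the hypotheses,
\[
2\le\kappa\le N-1,\qquad\kappa\ge\tfrac12(np/32m)^{1/(k+1)}.
\]
Final trees have $\Gamma=-3\delta\{(\kappa+1)^{m-1}-1\}$, so $R(g_0)>0$.

(a) After rounding, all trees in the sequence are aligned. By \eqref{eq:aligned}, a tree with at most half the initial regret satisfies
\[
\frac{(\kappa+1)^{m-1}-1}2\le\sum_{j<m}(\kappa+1)^{m-1-j}\sigma_j\le(\sigma_1+1)(\kappa+1)^{m-2}-1 .
\]
Thus $2\sigma_1+2>\kappa+1$, so $\sigma_1\ge\kappa/2$ and $z_{m-1}\ge\kappa^{m-1}/2$. By Lemma \ref{lem:wind}(ii), at least $\kappa^{m-1-k}/4$ moves are needed. This is at least the stated bound.

(b) The rounding of $g$ is aligned, so each leaf contains an anchor whose loss at the rounded dose is less than one. If some dose of $g$ were not a knot, rounding it would improve $g$. Hence $g$ itself is aligned. It is final by Lemma \ref{lem:live}, and optimal by Lemma \ref{lem:align}. This proves Theorem \ref{thm:block}.

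The upper bound in Corollary \ref{cor} is Theorem \ref{thm:upper}. The lower bound for $d=0$ is Theorem \ref{thm:single}. For $d\ge1$, apply Theorem \ref{thm:block} with $k=2^d-1$. No change of one split or one dose improves a fixed point of TAO$_d$, so the run ends with regret zero. Each sweep consists of at most $3m$ updates, and each update is a $k$-move. \qed

\section{Proof of Theorem \ref{thm:quad}}

Put $K=2^{h-2}$ and $J=K-2$. Let $\gamma>0$ be a small constant depending only on $h$, and let $n$ be large. Put $w=\lfloor\gamma n\rfloor$, and let $M$ be the largest multiple of 6 with $M^2\le\gamma w$. Then $M\ge\gamma\sqrt n/2$. We call $y_i$ the \emph{target} of patient $i$, and the sum of squared errors the \emph{loss}. We construct targets in $[0,22K]$ and divide them by $22K$ at the end.

\subsection{The Construction}

The covariates are $x_1\in\mathbb R$ and $x_2\in\{0,1,2,3\}$. We call $x_2$ the \emph{row}. For each $j=0,\dots,K-1$ and each row there is a \emph{block} of identical patients with $x_1=j$, called block $j$ of that row. Blocks in rows 0, 1 and 2 have $w$ patients. These rows have \emph{base levels} $21K$, $20K$ and $2K$, respectively, and a target equals the base level unless specified otherwise. Block $j$ of row 3 has target $j$.

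For $0\le j\le J$, \emph{zone $j$} consists of sites at increasing values of $x_1$ in $(j,j+1)$. For $j\ge1$ the sites are labeled $-M+1,\dots,M$. Zone 0 has a single site, labeled 0.

Call the multiples of 3 \emph{gates}. Define $\psi$ on the integers by
\[
\psi(0)=2,\qquad\psi(\pm1)=3/2,\qquad\psi(v+3)=-\psi(v).
\]
Thus $|\psi|=2$ at gates and $|\psi|=3/2$ elsewhere. The sign of $\psi$ is the same at a gate and at its two neighbors, and it alternates from one gate to the next. For $j<J$ let $V_j(v)=0.53$ at gates and $V_j(v)=0$ elsewhere, and let $V_J=0$. Write $\nabla F(v)=F(v)-F(v-1)$. Put $\lambda_0=n^{-3}$ and $\lambda_j^2=0.08\,\lambda_{j-1}^2/M$.

For $1\le j\le J$, \emph{unit $j$} lies in row $j\bmod3$. Its targets are the base level plus $\lambda_j$ times the following values.
\begin{center}
\begin{tabular}{ll}
\toprule
Patients & Value\\
\midrule
block $j-1$ & $0$\\
one signal patient at each site $v$ of zone $j-1$ & $-w\nabla\psi(v)$\\
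block $j$ & $2-M$\\
one ramp patient at each site $v$ of zone $j$ & $w+v-\frac12+\frac12\nabla V_j(v)$\\
block $j+1$ & $2w+M$\\
\bottomrule
\end{tabular}
\end{center}
\emph{Unit 0} lies in row 0. Its block 0 has target $21K-u$, where $u=(0.01+0.06\lambda_0^2)^{1/2}$. Its block 1 has target $21K+0.2$. It also has a \emph{reserve} of $w$ patients with target $21K$ at the site of zone 0. Different units use different blocks.

Rows 0, 1 and 2 contain at most $4Kw$ patients. All remaining patients are divided as equally as possible among the blocks of row 3. For small $\gamma$, each of these blocks has at least $n/(2K)\ge w$ patients.

A \emph{grid tree} has the following form. Its top $h-2$ levels split on $x_1$. These nodes are numbered $0,\dots,J$ from left to right, and the threshold of node $j$ lies in $[j,j+1)$. Each of the resulting $K$ strips is split into rows $\{0,1\}$ and $\{2,3\}$, and then into single rows. So each leaf contains one block. Node $j$ has \emph{state} $t_j$ if it sends left exactly the sites $v\le t_j$ of zone $j$. Here $t_0\in\{-1,0\}$, and $t_j\in\{-M,\dots,M\}$ for $j\ge1$.

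The targets in units $1,\dots,J$ are within $3n^{-2}$ of their base levels. Hence the loss of a grid tree with fitted doses is
\begin{equation}\label{eq:plateau}
w/50+o(1)\ \text{ if }t_0=-1,\qquad\quad w/200+o(1)\ \text{ if }t_0=0 .
\end{equation}

\subsection{The Search Stays Among Grid Trees}

\begin{lemma}\label{lem:greedy}
The greedy tree is a grid tree with $t_0=-1$ and $t_j=-M$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Consider a node that holds all blocks of $q$ consecutive strips, where $q\ge2$ is a power of two. First count only row 3, and suppose that its blocks have a common size $P\ge n/(2K)$. A cut after $i$ blocks reduces the loss by $Pq\,i(q-i)/4$, and a split on $x_2$ does not reduce it. So the middle cut beats every other division of these blocks by at least $P/2$. The other rows and the unequal block sizes change the loss of any split by at most $(4Kw+K)(22K)^2$. For small $\gamma$, the greedy split therefore falls between the two middle blocks, and its two means satisfy $\mu_{\rm left}<\mu_{\rm right}<K$. All zone patients have targets above $K$. If a site of the middle zone were on the left, moving the threshold past it would reduce the loss. So the whole zone goes right. This determines the top $h-2$ levels.

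Within one strip, each of rows 0, 1 and 2 has at most $3w$ patients. Splitting rows $\{0,1\}$ from rows $\{2,3\}$ gives loss at most $6wK^2+3w(3K)^2=33wK^2$. Any other split keeps the blocks of rows 1 and 2 together, and has loss at least $w(17K)^2/2$. At the last level, separating the two rows gives loss at most $w/50+o(1)$. Any other split keeps together two blocks whose targets differ by at least 3, and has loss greater than $w$.
\end{proof}

\begin{lemma}\label{lem:grid}
Suppose that a grid tree has doses fitted to some grid tree. If changing one split produces a tree that is not a grid tree, the new loss is at least $w$.
\end{lemma}

\begin{proof}
At node $j$ of the top levels, such a split sends blocks $j$ and $j+1$ of row 3 to the same side. One of them reaches the row 3 leaf of another strip. At a lower node, such a split sends a block to the leaf of another row. In both cases at least $w$ patients receive a dose at distance at least 1 from their target.
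\end{proof}

The initial loss is less than $w/2$ by \eqref{eq:plateau}, so TAO stays among grid trees. Let $t(0)$ be the vector of states of the greedy tree, and $t(s)$ the vector at the bottom step of sweep $s$. With the doses fixed, the best choices of $t_j$ do not depend on the other states. So $t_j(s+1)$ is a best state for node $j$ under the doses fitted to $t(s)$.

\subsection{The Motion of the Splits}

For $j\ge1$ write $e_j=\sign\psi(t_{j-1})$.

\begin{lemma}\label{lem:rules}
Let $t=t(s)$ have $t_0=-1$. The step to $t(s+1)$ obeys the following rules, where $1\le j\le J$.
\begin{enumerate}
\item[(R1)] The state $t_j$ stays fixed or moves to $t_j+e_j$.
\item[(R2)] Suppose $t_j\ne e_jM$. Then $t_j$ moves if $j=J$, or if $t_j+e_j$ is not a gate, or if $t_{j+1}=e_{j+1}M$.
\item[(R3)] If $j<J$, $t_{j-1}$ is not a gate and $t_j$ moves onto a gate, then $e_{j+1}t_{j+1}>M/2$.
\item[(R4)] The state $t_0$ moves to $0$ if $t_1=M$, and stays at $-1$ if $t_1\le M/2$.
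\end{enumerate}
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ are absolute in this proof. Let $\mu^-_j,\mu^0_j,\mu^+_j$ be the mean values, on the scale of the table, in the leaves of unit $j$ that contain blocks $j-1,j,j+1$. Each of these leaves has $w+O(M)$ patients.

The signal values telescope, and $\psi=2$ at the last site of each zone. So they sum to $w\{\psi(t_{j-1})-2\}$ in the middle leaf and to $O(w)$ in the left leaf. There are $M+t_j$ ramp patients in the middle leaf and $M-t_j$ in the right leaf, each with value $w+O(M)$. As $M^2/w\le\gamma$,
\[
\mu_j^-=O(1),\qquad\mu_j^0=t_j+\psi(t_{j-1})+O(\gamma),\qquad\mu_j^+=2w+t_j+O(\gamma).
\]

Let $\Delta_j(v)$ be the change in loss when site $v$ of zone $j$ is sent left instead of right, divided by $2w\lambda_j^2$. We use the identity $(y-\mu)^2-(y-\mu')^2=(\mu'-\mu)(2y-\mu-\mu')$. For $j\ge1$, the ramp patient at this site contributes
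\[
\{1+O(1/w)\}\big\{2(v-t_j)-1-\psi(t_{j-1})+\nabla V_j(v)+O(\gamma)\big\}.
\]
For $0\le j<J$, the signal patient of unit $j+1$ contributes
\[
\frac{0.08}{2wM}\{t_{j+1}+O(1)\}\{-2w\nabla\psi(v)+O(M)\}
=-0.08\,\nabla\psi(v)\frac{t_{j+1}}M+O(1/M).
\]
For $j=0$, the reserve contributes $w(u^2-0.01)/(2w\lambda_0^2)=0.03$.

Put $P_j(v)=V_j(v)-0.08\,\psi(v)t_{j+1}/M$ for $1\le j<J$, and $P_J=0$. For small $\gamma$ and large $n$, the following hold with errors at most $0.005$:
\begin{align}
\Delta_j(v)&\approx2(v-t_j)-1-\psi(t_{j-1})+\nabla P_j(v)\qquad(j\ge1),\label{eq:D}\\
\Delta_0(0)&\approx0.03-0.04\,t_1/M.\label{eq:D0}
\end{align}
Rule (R4) follows from \eqref{eq:D0}.

We have $|\nabla P_j|\le0.57$ and $3/2\le|\psi|\le2$. If $e_j=1$, then \eqref{eq:D} is negative for $v\le t_j$ and positive for $v\ge t_j+2$. If $e_j=-1$, it is negative for $v\le t_j-1$ and positive for $v\ge t_j+1$. This proves (R1). In both cases the normalized change in loss from moving to $t_j+e_j$ is within $0.005$ of
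\begin{equation}\label{eq:step}
1-|\psi(t_{j-1})|+P_j(t_j+e_j)-P_j(t_j).
\end{equation}
If $j=J$ or $t_j+e_j$ is not a gate, \eqref{eq:step} is at most $-0.5+0.24$, and the state moves. Otherwise $\psi(t_j+e_j)-\psi(t_j)=e_{j+1}/2$, and \eqref{eq:step} equals
\[
1.53-|\psi(t_{j-1})|-0.04\,e_{j+1}t_{j+1}/M .
\]
This is at most $-0.01$ if $t_{j+1}=e_{j+1}M$. It is at least $0.01$ if $t_{j-1}$ is not a gate and $e_{j+1}t_{j+1}\le M/2$. This proves (R2) and (R3).
\end{proof}

\subsection{Counting the Sweeps}

No tree on the run with $t_0=-1$ is a fixed point. If $t_j\ne e_jM$ for some $j\ge1$, the state with the largest such $j$ moves by (R2). Otherwise $t_1=M$, and $t_0$ moves by (R4). By Theorem \ref{thm:upper} there is a first $S$ with $t_0(S)=0$, and $S\le(2n+2)^{m-1}$.

For $1\le j\le J$, a \emph{crossing of node $j$} is an interval of times in $[0,S-1]$ with two properties. First, $t_{j-1}$ is never a gate during the interval. Second, the values of $t_j$ at its two ends have opposite signs and exceed $M/2$ in absolute value. By Lemma \ref{lem:greedy} and (R4), $[0,S-1]$ is a crossing of node 1.

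We claim that for $j<J$, each crossing of node $j$ contains $M/3$ disjoint crossings of node $j+1$. By (R1), $t_j$ passes through all the gates $-M/2,-M/2+3,\dots,M/2$. Take two consecutive ones, $v$ and $v'$, in the direction of the crossing. Let $s'$ be the first time in the crossing with $t_j=v'$, and let $s$ be the last earlier time with $t_j=v$. During $[s+1,s'-1]$ the state $t_j$ lies strictly between $v$ and $v'$, so it is not a gate.

By (R2), $t_j$ cannot equal $v$ at two consecutive times. So it moved onto $v$ in the step from $s-1$ to $s$, and the time $s-1$ belongs to the crossing. Put $\varepsilon=\sign\psi(v)$. We have $e_{j+1}=\varepsilon$ at times $s-1$ and $s$. Rule (R3) gives $\varepsilon t_{j+1}(s-1)>M/2$, and (R1) then gives $\varepsilon t_{j+1}(s+1)>M/2$. Applying (R3) to the move onto $v'$ gives $-\varepsilon t_{j+1}(s'-1)>M/2$. Hence $[s+1,s'-1]$ is a crossing of node $j+1$. The $M/3$ intervals obtained in this way are disjoint, because $t_j$ takes disjoint sets of values on them. This proves the claim.

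A crossing of node $J$ lasts at least $M$ steps. Therefore
\[
S-1\ge M(M/3)^{J-1}\ge(\gamma/6)^J\,n^{J/2},\qquad J/2=2^{h-3}-1 .
\]
By \eqref{eq:plateau} and monotonicity, the loss throughout the first $S-2$ sweeps exceeds the loss after sweep $S$ by at least $w/100$. After the targets are divided by $22K$, the difference in regret is at least $w/\{100(22K)^2n\}$. This is bounded below by a positive constant, which proves (a) and (b).

Finally, consider annealed TAO. As long as it has chosen the better covariate at every update, it follows a run of TAO. By Lemma \ref{lem:grid}, at the next update the best split on the other covariate is worse by at least $w/\{2(22K)^2\}$ on the final scale. So the probability that the worse covariate is ever chosen in the first $(2n+2)^{m-1}$ sweeps is at most
\[
2m\,(2n+2)^{m-1}\exp\Big\{-\frac{\alpha w}{2(22K)^2}\Big\},
\]
which tends to zero. \qed

\end{document}
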